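# Auditing Mean-Field Equilibrium Claims with Finitely Many Agents: The Minimax Number of Episodes

Claude

*Autonomous unpublished manuscript*

## Abstract

The MF-CAPA contract audits a declared mean-field equilibrium using trajectories simulated at an exact population flow. We determine the cost of the same verdict when the evidence comes from a population of $N$ agents, all observed and controlled by the auditor. Consider unknown Lipschitz games with a fixed number $S$ of states, a fixed action set and a fixed horizon $H$. Let the margin $\gamma$ be small, the response tolerance at most $1/4$, and the flow tolerance at most a small multiple of $\gamma$. Below order $1/\gamma$ agents, some claims cannot be audited. Above that order, the minimax number of episodes at risk $\delta\le1/4$ is

$$\Theta\left(1+\frac{\log(1/\delta)}{N\gamma^3\,\min\{1,\gamma\sqrt N\}^{(S-2)H+S-1}}\right).$$

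An audit therefore needs order $\gamma^{-3}$ agent trajectories at every population size, whereas $\gamma^{-2}$ suffice at the exact mean field. Below $N=\gamma^{-2}$, the exponent grows with the horizon whenever $S\ge3$. The lower bound uses two models and allows arbitrary adaptive control. The upper bound repeats one fixed experiment and needs no mixing or coverage assumption. Both effects disappear when all transition probabilities are bounded away from zero.

**Keywords:** mean-field games, equilibrium auditing, finite populations, minimax lower bounds, small-ball probabilities

## 1 Introduction

An equilibrium declaration for a mean-field game (MFG) consists of a policy $\pi$ and a flow $L$. MF-CAPA [1] tests whether $\pi$ is nearly optimal against $L$ and whether $\pi$ nearly generates $L$. Its experiments run one agent against the declared flow or against the exact implemented mean field. Unknown dynamics and finite populations are both left outside its guarantees.

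A pilot study or an agent-based simulator does not supply those experiments. Each agent reacts to the empirical distribution of the whole population. That distribution fluctuates, and it moves when the auditor asks agents to deviate. We ask *how far repetition and control can make up for a finite population*.

Two costs arise. First, a deviation may lead to a state that the declaration leaves empty. Only about $\gamma N$ agents can enter it before the population stops resembling $L$ to accuracy $\gamma$. This turns $\gamma^{-2}$ into $\gamma^{-3}$.

Second, when $N\ll\gamma^{-2}$, the auditor must wait for an episode that lies unusually close to the mean field. The simplex has dimension $S-1$, which suggests a waiting time of $(\gamma\sqrt N)^{-(S-1)}$. However, one state can record all earlier fluctuations of the other states. The population then has to be lucky at every step, and the exponent becomes $(S-2)H+S-1$. We prove that no Lipschitz game is worse.

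**Contributions.**

1. We give a two-model lower bound with explicit constants, valid for every adaptive intervention on the $N$ agents.
2. We match it over all Lipschitz games, for flow tolerance at most a small multiple of $\gamma$. The match is up to factors independent of $N$, $\gamma$ and $\delta$. A larger multiple of $\gamma$ makes some claims unauditable at every $N$.
3. We find the corresponding rates for the flow axis alone and for uniformly positive transitions. We also derive a lower bound for learning an equilibrium from finite-population play.

## 2 Related Work and Boundary

**Auditing and learning at the exact mean field.** The two-axis contract, the margin and the aliasing argument come from [1]. That paper bounds stopping times through a KL characteristic time for a finite model class. Huang, He and Krause [5] learn equilibria under realizability and Lipschitz continuity, with samples drawn at the exact mean field. Makkar et al. [9] allow finite population snapshots, but their trajectories are still generated at the exact flow. In our setting the finite population drives the dynamics.

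**Finite populations.** The closest lower bounds are those of Yardim, Goldman and He [13]. They prove $O(N^{-1/2})$ approximation bounds at fixed horizon, and show that expansive dynamics can require exponentially many agents in $H$. Their results concern the error of deploying a mean-field solution. They leave open what repeated, controlled episodes can reveal about the limit. Our exponent persists even when the population map of the audited policy is a contraction.

Della Maestra and Hoffmann [4] obtain nonparametric minimax rates from one large system of interacting diffusions. Lu, Maggioni and Tang [8] learn pairwise interaction kernels from repeated trajectories. Wager and Xu [12] use small perturbations to experiment without displacing a market equilibrium, and our probes follow the same principle. We know of no earlier matching bounds in population size and episode count for this audit problem.

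**Statistical tools.** We use sequential change of measure [2, 6], bumps and local averages from pointwise regression [11], a simulation lemma [7], and a time-uniform Hoeffding bound [3]. Extracting fair coins from a lattice sum is a classical route to local limit estimates [10]. The parts specific to this problem are the hard game, a tube whose radii follow the least noisy direction, and a coverage argument inside that tube.

## 3 The Finite-Population Audit Contract

Fix $S\ge2$ states, $A\ge2$ actions, a horizon $H\ge1$ and a constant $K>0$. All norms are $\ell_1$. A model $M$ has an initial law $\mu_0$, kernels $P_t(\cdot\mid s,a,\nu)$ for $0\le t<H$, and $[0,1]$-valued rewards with means $r_t(s,a,\nu)$ for $0\le t\le H$. Here $\nu$ is a distribution on states. The kernels and mean rewards are $K$-Lipschitz in $\nu$ and are otherwise unknown.

A claim is a Markov policy $\pi$ with a flow $L=(L_t)_{t=0}^H$. The implemented flow $\mu$ is given by

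$$\mu_{t+1}=\sum_s\mu_t(s)Q_t(\cdot\mid s,\mu_t),\qquad Q_t(\cdot\mid s,\nu)=\sum_a\pi_t(a\mid s)P_t(\cdot\mid s,a,\nu).$$

Let $J_M(\beta;L)$ be the value of policy $\beta$, started from $\mu_0$, against the frozen flow $L$. Following [1], put

$$G_M=\sup_\beta J_M(\beta;L)-J_M(\pi;L),\qquad C_M=\max_t\|L_t-\mu_t\|,$$

$$\rho_M=\max\{G_M-\epsilon_1,\ C_M-\epsilon_2\},$$

with tolerances $\epsilon_1,\epsilon_2\ge0$. The *implemented gap* $G^\circ_M$ is $G_M$ with $L$ replaced by $\mu$.

**Observation interface.** An episode starts $N$ agents independently from $\mu_0$. Let $\nu_t$ be their empirical distribution at time $t$. The auditor sees the entire history and chooses all $N$ actions. Rewards and next states are then drawn independently, with $\nu_t$ as the population argument.

**Definition 3.1 (Episode complexity).** A *$\delta$-audit* of a claim stops almost surely whenever $\rho_M\le0$ or $\rho_M\ge\gamma$. With probability at least $1-\delta$, it returns CERTIFY in the first case and REFUTE in the second. If $\tau$ is its number of episodes, define

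$$n^*=\sup_{(\pi,L)}\ \inf_{\delta\text{-audits}}\ \sup_{M:\ \rho_M\notin(0,\gamma)}\mathbb E_M\tau,\qquad \inf\emptyset=\infty .$$

These are the $\delta$-correct, decisively terminating audits of [1]. We take $0<\delta\le1/4$ throughout. Unless stated otherwise, positive constants $c,C$ and those implicit in $\asymp$ depend only on $S,A,H,K$.

With exact mean-field experiments, $C\gamma^{-2}\log(1/\delta)$ trajectories suffice. One rolls out $\pi$, runs $\pi$ and each deterministic Markov policy against $L$, and applies Hoeffding's inequality.

## 4 Population-Limited Auditability

Write $x\wedge y=\min\{x,y\}$ and

$$D_t=(S-2)t+S-1,\qquad p_t(x)=(1\wedge x\sqrt N)^{D_t}.$$

**Theorem 4.1 (Minimax episode complexity).** *There are $c_0,C_0>0$ such that, if $0<\gamma\le c_0$, $\epsilon_1\le1/4$, $\epsilon_2\le c_0\gamma$ and $N\ge C_0/\gamma$, then*

$$n^*\asymp1+\frac{\log(1/\delta)}{N\gamma^3\,p_H(\gamma)}. \tag{1}$$

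*If the contract uses $G_M^\circ$ in place of $G_M$, then (1) holds for every $\epsilon_2\ge0$.*

Appendix A.7 derives this from Theorems 4.3 and 4.4 below. Table 1 lists the regimes.

*Table 1: Orders of cost under the assumptions of Theorem 4.1, at fixed $\delta$, with $D=D_H$.*

| Population | Episodes | Agent trajectories |
|---|---|---|
| $C_0\gamma^{-1}\le N\le\gamma^{-2}$ | $N^{-1-D/2}\gamma^{-3-D}$ | $N^{-D/2}\gamma^{-3-D}$ |
| $\gamma^{-2}\le N\le\gamma^{-3}$ | $N^{-1}\gamma^{-3}$ | $\gamma^{-3}$ |
| $N\ge\gamma^{-3}$ | $1$ | $N$ |

### 4.1 Two obstructions and a lower bound

The restrictions on $N$ and $\epsilon_2$ in Theorem 4.1 are necessary up to constants.

**Proposition 4.2 (Finite-population aliases).** *Let $\epsilon_1\le1/4$ and $0<\gamma\le\min\{1/8,K/2\}$. If $N\le2K/\gamma$, or if $\epsilon_2\ge\gamma/K$, then $n^*=\infty$.*

Appendix A.3 contains the proof. In the first case, a single deviating agent already disturbs the population too much. In the second, the contract evaluates responses at a tolerated flow that no population ever visits.

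**Theorem 4.3 (Two-model lower bound).** *Let $\epsilon_1\le1/4$, $0<\gamma\le\min\{1/8,K/2\}$ and $\kappa=(1\wedge K)/2$. There are a claim and models $M_0,M_1$, not depending on $N$, with $C_{M_0}=C_{M_1}=0$, $\rho_{M_0}\le0$ and $\rho_{M_1}\ge\gamma$. Every $\delta$-audit for this pair satisfies*

$$\mathbb E_{M_0}\tau\ \ge\ \frac{K\,\mathrm{kl}(1-\delta,\delta)}{15\,N\gamma^3}\ \max\left\{1,\ \left(\frac{K\kappa}{92\,\gamma\sqrt{SN}}\right)^{D_H}\right\}. \tag{2}$$

*For every $\lambda\in(0,1)$, there is also such a pair for which the population maps of $\pi$ are $\lambda$-contractions and $\mathbb E_{M_0}\tau\ge c\log(1/\delta)/(N\gamma^3p_H(\gamma))$, with $c$ also depending on $\lambda$.*

Here $\mathrm{kl}$ is binary relative entropy. Appendices A.2 and A.3 give the construction. Agents are repeatedly spread over $S-1$ resources, and any imbalance ejects a proportional number of them into an overflow state. The two models differ only in the final reward of that state, and only near the declared flow. Control cannot help, because the only way to deviate is to enter the overflow state.

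The two models have the same supports. Thus (2) also applies within the finite, common-support setting of [1], for any library of $N$-agent experiments.

### 4.2 A matching audit

Algorithm 1 estimates the implemented flow and gap. It uses $\alpha=1/(8S(K+2))$ and constants $b_0,\dots,b_H$ fixed in Appendix A.6.

**Algorithm 1: Sparse probing and local averaging**

*Input:* policy $\pi$, resolution $\eta$, number of episodes $n$.

1. Set $m=\lfloor\alpha^HN\eta/(4S)\rfloor$ and run $n$ independent episodes. At each time and in each state, call the $m$ lowest-indexed agents *probes*, or all agents there if fewer are present. Probes choose independent uniform actions. The others independently follow $\pi$.
2. Fix a maximal $\eta$-separated subset $\mathcal N$ of the simplex. Let $\hat\mu_0$ be the average of $\nu_0$ over the episodes.
3. For $t=0,\dots,H$:
   - Let $z_t\in\mathcal N$ be nearest to $\hat\mu_t$.
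   - Among all $n$ episodes, select those with $\|\nu_t-z_t\|\le(b_t+2)\eta$.
   - From their time-$t$ data, form empirical rewards $\hat r_t(s,a)$ and, if $t<H$, empirical kernels $\hat P_t(\cdot\mid s,a)$. Use arbitrary admissible values for unvisited pairs.
   - If $t<H$, propagate $\hat\mu_t$ through $\pi_t$ and $\hat P_t$ to obtain $\hat\mu_{t+1}$.
4. Return $\hat\mu$ and the suboptimality $\hat G$ of $\pi$ in the MDP $(\hat\mu_0,\hat P,\hat r)$.

**Theorem 4.4 (Estimation rate).** *Let $0<\eta\le1$, $N\ge C/\eta$ and $n\ge C\log(1/\delta)/(N\eta^3p_H(\eta))$. For every model and every Markov policy, with probability at least $1-\delta$,*

$$\max_t\|\hat\mu_t-\mu_t\|+|\hat G-G^\circ_M|\le C\eta .$$

Appendices A.4–A.7 prove this. Each step has $S-1$ noise directions. We pay a full factor $\eta\sqrt N$ for $S-2$ of them. The least noisy direction determines how much earlier error the step can cancel, and its costs telescope over time. This gives the exponent $(S-2)(H+1)+1=D_H$. A separate argument shows that the probes reach every relevant state during these rare episodes.

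## 5 Sources of the Cost

The next three results separate the roles of deviations and of degenerate noise. Their lower bounds are proved in Appendix A.3 and their upper bounds in Appendix A.7.

**Proposition 5.1 (Flow axis alone).** *Let $0<\gamma\le c$, $\epsilon_2\le1/4$ and $N\ge C/\gamma$. The minimax number of episodes for distinguishing $C_M\le\epsilon_2$ from $C_M\ge\epsilon_2+\gamma$ is*

$$\asymp\ 1+\frac{\log(1/\delta)}{N\gamma^2p_{H-1}(\gamma)}.$$

*Passive rollouts of $\pi$ attain it.*

At fixed risk, one episode therefore settles the flow axis with order $\gamma^{-2}$ agents. The full claim requires order $\gamma^{-3}$.

**Proposition 5.2 (Positive transitions).** *Restrict the models to those with all transition probabilities at least $\xi$, where $0<\xi\le1/S$. Under the assumptions of Theorem 4.1, with all constants also depending on $\xi$,*

$$n^*\asymp1+\frac{\log(1/\delta)}{N\gamma^2(1\wedge\gamma\sqrt N)^{S-1}}.$$

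**Proposition 5.3 (Learning).** *Let $0<\gamma\le c$ and $N\ge C/\gamma$. There are two models with the following property. Any procedure that, in each model, stops almost surely and with probability at least $1-\delta$ returns a policy with implemented gap below $\gamma/2$ needs at least $c\log(1/\delta)/(N\gamma^2p_H(\gamma))$ episodes in expectation.*

**Limitations and conclusion.** The rates are sharp in $N$, $\gamma$ and $\delta$ for fixed $S,A,H,K$. The upper-bound constants grow rapidly with those four parameters, and we do not determine their optimal size. The population enters through its state distribution. The hard game has Lipschitz kinks, so smoother classes may admit better rates. Within this scope, a finite-population extension of MF-CAPA exists, and no choice of interventions improves on (1).

## AI Use Statement

An AI system developed and wrote the results and proofs. No numerical experiments were run.

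## A Proofs

### A.1 Change of measure

Let $M_0,M_1$ have opposite verdicts. Suppose that, for every past and every control rule, one episode has conditional KL divergence at most $I$ from $M_0$ to $M_1$. The chain rule and data processing give, for every $\delta$-audit with finite $\mathbb E_{M_0}\tau$,

$$I\,\mathbb E_{M_0}\tau\ge\mathrm{kl}(1-\delta,\delta)\ge\tfrac13\log(1/\delta). \tag{3}$$

This is the standard argument of [6], also used in [1, Appendix A.4].

If $I=0$, the two transcript laws coincide and no $\delta$-audit exists. A verdict given before any episode has the same law in both models, so it has probability at most $2\delta$. Hence $\mathbb E\tau\ge1/2$, which accounts for the additive $1$ in each rate.

We also use $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))\le10(x-y)^2$ for $y\in[1/8,7/8]$.

### A.2 The overflow game

The states are $0,1,\dots,S-1$. Let $L_0$ be uniform on all states. For $t\ge1$, let $L_t=U$ be uniform on the nonzero states. Put

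$$d_0(\nu)=\|\nu-L_0\|,\qquad d_t(\nu)=\sum_{s\ne0}|\nu(s)-U(s)|\quad(t\ge1).$$

Set $\mu_0=L_0$ and call one action *stay*. At time $t$, an agent moves as follows.

- It moves to $0$ if it does not play stay, or if $t\ge1$ and it is already at $0$.
- Otherwise it moves to $0$ with probability $\kappa d_t(\nu)$, and to a draw from $U$ with the remaining probability.

Since $d_t\le2$ and $2\kappa\le1\wedge K$, these are $K$-Lipschitz kernels. The policy $\pi$ that always stays implements $L$.

**Lemma A.1 (Rare proximity).** *Let $1/N\le h\le1/2$ and $b=92h\sqrt{SN}/\kappa$. Under every adaptive control rule,*

$$\mathbb P(\|\nu_t-L_t\|\le h)\le e\,b^{D_t}.$$

*Proof.* Let $(n_1,\dots,n_k)$ be the counts of $n$ independent uniform draws from $k\ge2$ points. They are distributed as independent Poisson$(n/k)$ variables conditioned on having sum $n$. Each atom of Poisson$(x)$ is at most $x^{-1/2}$, and the conditioning event has probability at least $1/(e\sqrt n)$. So each atom of the count vector is at most

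$$e\sqrt k\,(k/n)^{(k-1)/2}\le(16k/n)^{(k-1)/2}.$$

For $0<\vartheta\le1$ and real $x$, we have $\sum_{j\in\mathbb Z}e^{-\vartheta|j-x|}\le4/\vartheta$. Summing over the $k-1$ free coordinates gives, for any real $x_1,\dots,x_k$,

$$\mathbb E\exp\Big(-\vartheta\sum_i|n_i-x_i|\Big)\le\Big(\frac{16}{\vartheta}\sqrt{\frac kn}\Big)^{k-1}. \tag{4}$$

This also holds trivially for $k=1$.

Put $W_t=Nd_t(\nu_t)$, $Z_0=0$, and $Z_t=N\nu_t(0)$ for $t\ge1$. Then $N\|\nu_t-L_t\|=Z_t+W_t$. Let $\theta=1/(Nh)$, $\vartheta=\kappa\theta/4$, and

$$\Phi_t=\mathbf 1\{Z_t\le N/2\}\,e^{-\theta Z_t-\vartheta W_t}.$$

By (4), $\mathbb E\Phi_0\le b^{S-1}$.

Condition on the history, on the time-$t$ actions, and on which agents are at $0$ at time $t+1$. The other agents are independent with law $U$. If $Z_{t+1}\le N/2$, then (4) bounds the conditional mean of $e^{-\vartheta W_{t+1}}$ by $b^{S-2}$.

Next, whatever the actions, $Z_{t+1}-Z_t$ is nonnegative and stochastically dominates $\mathrm{Bin}(N-Z_t,\kappa W_t/N)$. If $Z_t\le N/2$, the inequality $1-e^{-\theta}\ge\theta/2$ gives

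$$\mathbb E[e^{-\theta(Z_{t+1}-Z_t)}\mid\text{history}]\le e^{-\kappa\theta W_t/4}=e^{-\vartheta W_t}.$$

Hence $\mathbb E\Phi_{t+1}\le b^{S-2}\,\mathbb E\Phi_t$, and so $\mathbb E\Phi_t\le b^{D_t}$. On the event in the lemma, $\Phi_t\ge e^{-1}$. Markov's inequality finishes the proof. □

**A contractive version.** Remove the rule that agents at $0$ remain there. Use $d_t(\nu)=\|\nu-L_t\|$ for all $t$, and take $2\kappa=\lambda\wedge K$. The population maps of $\pi$ are now $\lambda$-contractions, and $\pi$ still implements $L$.

Keep $Z_t$ as above. Let $X_t=N\|\nu_t-L_t\|$ and $W_t=X_t-Z_t$, and fix $0<\theta\le1$. Given the history and the set of agents at $0$ at time $t+1$, the mean of $e^{-\theta W_{t+1}}$ is at most $C(\theta\sqrt N)^{-(S-2)}$. For $Z_{t+1}\le N/2$ this is (4). Otherwise it follows from $W_{t+1}\ge Z_{t+1}>N/2$.

Since $Z_{t+1}$ dominates $\mathrm{Bin}(N,\kappa X_t/N)$, we obtain

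$$\mathbb Ee^{-\theta X_{t+1}}\le C(\theta\sqrt N)^{-(S-2)}\,\mathbb Ee^{-(\kappa\theta/2)X_t}.$$

Iterate from $\theta=1/(Nh)$ and use (4) at time $0$. This gives $\mathbb P(\|\nu_t-L_t\|\le h)\le C(h\sqrt N)^{D_t}$, with $C$ also depending on $\lambda$.

### A.3 Obstructions and lower bounds

Put $h=\gamma/K\le1/2$ and $\varphi_t(\nu)=(\gamma-K\|\nu-L_t\|)_+$. All rewards are Bernoulli, and unspecified rewards are zero. The index $i\in\{0,1\}$ denotes the model.

*Proof of Theorem 4.3.* Use the overflow game. At time $H$, state $0$ has mean reward $1/2+\epsilon_1+i\varphi_H(\nu)$, and every other state has mean reward $1/2$. Then $C_{M_i}=0$ and $G_{M_i}=\epsilon_1+i\gamma$.

The models differ only when $\|\nu_H-U\|<h$, and only for agents at $0$. Since $\|\nu_H-U\|\ge2\nu_H(0)$, there are then fewer than $Nh/2$ such agents.

If $Nh\le2$ there are none, so no $\delta$-audit exists. Otherwise Lemma A.1 gives

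$$I\le10\gamma^2\cdot\frac{Nh}2\cdot\min\{1,eb^{D_H}\}\le\frac{15N\gamma^3}{K}\min\{1,b^{D_H}\}.$$

Now (3) gives (2). The same rewards in the contractive version give the last assertion. □

*Proof of Proposition 4.2.* The case $N\le2K/\gamma$ was just proved. Suppose $\epsilon_2\ge h$. Let all agents start and remain at $0$. Let $L_0$ put mass $1-h/2$ on state $0$ and $h/2$ on state $1$, and let later $L_t$ be concentrated at $0$. Then $C_{M_i}=h\le\epsilon_2$.

At time $0$, stay has mean reward $1/2$, and every other action has mean reward $1/2+\epsilon_1+i\varphi_0(\nu)$. For the policy that always stays, $G_{M_i}=\epsilon_1+i\gamma$. Every episode has $\varphi_0(\nu_0)=0$, so $I=0$. □

*Lower bound in Proposition 5.1.* Change the last transition of the overflow game. Every agent now moves to $1$ with probability $(1+\epsilon_2+i\varphi_{H-1}(\nu))/2$, and otherwise to $0$. Declare $L_H$ uniform on $\{0,1\}$. Then $C_{M_i}=\epsilon_2+i\gamma$. Lemma A.1 gives $I\le CN\gamma^2p_{H-1}(\gamma)$, and (3) applies. □

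*Lower bound in Proposition 5.2.* Let $\mu_0$, all kernels and all $L_t$ be uniform. Use the time-$0$ rewards from the proof of Proposition 4.2, with the bump centred at the uniform law. Lemma A.1 at $t=0$ gives $I\le CN\gamma^2p_0(\gamma)$. □

*Proof of Proposition 5.3.* In the overflow game, let every action move agents as stay does. Every policy then implements $L$, and Lemma A.1 still holds. At time $H$, one action has mean reward $1/2\pm\varphi_H(\nu)$ and the others have mean reward $1/2$.

If a policy gives that action total probability $x$ at time $H$, its two implemented gaps are $\gamma(1-x)$ and $\gamma x$. A gap below $\gamma/2$ therefore identifies the model. Apply (3) with $I\le CN\gamma^2p_H(\gamma)$. □

### A.4 A small-ball estimate

Let $Y_1,\dots,Y_k$, with $k\le N$, be independent states with laws $q_1,\dots,q_k$. Write $\mathbf e_s$ for the unit vector at $s$. Define

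$$\Xi=\sum_i(\mathbf e_{Y_i}-q_i),\qquad V(B)=\sum_iq_i(B)(1-q_i(B)),\qquad v=\min_BV(B).$$

The minimum is over nonempty proper sets of states. Note that $V(B)$ is the variance of $\Xi(B)=\sum_{s\in B}\Xi(s)$.

**Lemma A.2 (Shifted small balls).** *There are $R_*\ge1$ and $c>0$, depending only on $S$, with the following property. If $R\ge R_*$, the coordinates of $z$ sum to zero, and $\|z\|\le\max\{R,\sqrt v\}/(4S)$, then*

$$\mathbb P(\|\Xi-z\|\le R)\ge c\,(1\wedge R/\sqrt N)^{S-2}\,\frac{R}{\max\{R,\sqrt v\}}.$$

*Proof.* Give each pair of distinct states the weight $\omega_{ss'}=\sum_iq_i(s)q_i(s')$. Then $V(B)$ is the total weight crossing $B$. Choose a maximum-weight spanning tree. For a tree edge $e$, let $B_e$ be one component left by deleting it.

No edge crossing $B_e$ is heavier than $e$, and every cut is crossed by a tree edge. Therefore

$$v\le V(B_e)\le S^2\omega_e,\qquad \min_e\omega_e\le v,\qquad\omega_e\le N. \tag{5}$$

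A vector $y$ with zero sum equals $\sum_e y(B_e)(\mathbf e_{s}-\mathbf e_{s'})$, where $e=\{s,s'\}$ and $s\in B_e$. So it suffices that $|\Xi(B_e)-z(B_e)|\le x:=R/(2S)$ for every tree edge. By (5),

$$|z(B_e)|\le\tfrac12\max\{x,\sqrt{\omega_e}\}. \tag{6}$$

Draw independent copies $Y_i'$. Reveal only the unordered pair $\{Y_i,Y_i'\}$ when it is a tree edge, and reveal the ordered pair otherwise. Let $k_e$ be the number of pairs equal to $e$. Given what is revealed,

$$\Xi(B_e)=\zeta_e+\mathrm{Bin}(k_e,\tfrac12)-k_e/2,$$

where $\zeta_e$ is the conditional mean. The binomials are conditionally independent, because $e$ is the only tree edge crossing $B_e$. Moreover,

$$\mathbb E\zeta_e^2\le S^2\omega_e,\qquad \mathbb Ek_e=2\omega_e,\qquad \mathrm{Var}(k_e)\le2\omega_e.$$

Put $\Theta=4S^{3/2}$. Call $e$ *light* if $\sqrt{\omega_e}\le x/(4\Theta)$, and *heavy* otherwise. Consider the conditions

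$$|\zeta_e|\le\Theta\sqrt{\omega_e},\qquad k_e\le\Theta^2\omega_e,\qquad k_e\ge\omega_e\ \text{ if $e$ is heavy}.$$

For large $R_*$, Markov's and Chebyshev's inequalities show that each fails with probability at most $1/(16S)$. All of them hold with probability at least $1/2$. Condition on such an outcome.

For a light edge, $|z(B_e)-\zeta_e|\le3x/4$ by (6). The binomial has standard deviation at most $x/8$. The required event thus has probability at least $3/4$.

For a heavy edge, $|z(B_e)-\zeta_e|\le3\Theta\sqrt{k_e}$. When $R_*$ is large, $x\ge1$ and $k_e$ is large. By Stirling's formula, every integer within $(3\Theta+1)\sqrt{k_e}$ of $k_e/2$ then has binomial probability at least $c/\sqrt{k_e}$. The required event thus has probability at least $c(1\wedge x/\sqrt{k_e})\ge c(1\wedge R/\sqrt{\omega_e})$.

Multiply over the $S-1$ tree edges. By (5), one has weight at most $v$ and the others have weight at most $N$. □

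### A.5 Tubes and probe coverage

Fix a model, a policy and a target time $t$. Put $R=N\eta$, which we assume exceeds a large constant. For $u\ge1$ define

$$v_u=N\min_B\sum_s\mu_{u-1}(s)\,Q_{u-1}(B\mid s,\mu_{u-1})\big(1-Q_{u-1}(B\mid s,\mu_{u-1})\big).$$

Taking $B$ to be a singleton shows that

$$v_u\le N\mu_u(s)\quad\text{for every state }s. \tag{7}$$

Define radii backwards, and the associated events:

$$R_t=R,\qquad R_{u-1}=\alpha\max\{R_u,\sqrt{v_u}\},\qquad F_u=\{N\|\nu_u-\mu_u\|\le R_u\}.$$

These are used only in the analysis. They satisfy

$$\alpha^HR\le R_u\le\max\{R,\sqrt{v_{u+1}},\dots,\sqrt{v_t}\}\le\max\{R,\sqrt N\}. \tag{8}$$

In particular, $4Sm\le R_u$. Let $\mathcal H_u$ be the episode's history through the time-$u$ states. It determines the time-$u$ probes. Call the other agents *followers*.

**Lemma A.3 (Tube).** *Run an episode of Algorithm 1, or an episode with no probes. There are deterministic numbers $g_0,\dots,g_t$ with the following properties.*

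*(a) $\mathbb P(F_0)\ge g_0$.*

*(b) For $1\le u\le t$ and each history $\mathcal H_{u-1}$ in $F_{u-1}$, some event determined by the followers' next states has conditional probability at least $g_u$. This event implies $F_u$ wherever the probes move.*

*(c) The product $\prod_ug_u$ is at least $1-Ce^{-cN\eta^2}$, and*

$$\prod_{u=0}^tg_u\ \ge\ c\,(1\wedge R/\sqrt N)\prod_{u=0}^t(1\wedge R_u/\sqrt N)^{S-2}\ \ge\ c\,p_t(\eta). \tag{9}$$

*Proof.* Fix a history in $F_{u-1}$ and put $\sigma=\max\{R_u,\sqrt{v_u}\}\ge1$. For each agent $i$, currently at $s_i$, let $q_i=Q_{u-1}(\cdot\mid s_i,\nu_{u-1})$. Set $z=N\mu_u-\sum_{i=1}^Nq_i$. Its coordinates sum to zero, and Lipschitz continuity gives

$$\|z\|\le(K+1)R_{u-1}\le\sigma/(8S).$$

Define $\Xi$ and $v$ as in Appendix A.4, using the followers only. There are at most $Sm\le R_{u-1}$ probes, and $x(1-x)$ is $1$-Lipschitz on $[0,1]$. Comparing each cut gives

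$$|v-v_u|\le(K+2)R_{u-1}\le\sigma^2/4.$$

Hence $|\sqrt v-\sqrt{v_u}|\le\sigma/2$, and so $\sigma/2\le\max\{R_u/2,\sqrt v\}\le3\sigma/2$.

Lemma A.2 now applies with radius $R_u/2$. Since $R_{u-1}=\alpha\sigma$, the event $\|\Xi-z\|\le R_u/2$ has probability at least

$$g_u=c\,(1\wedge R_u/\sqrt N)^{S-2}\,R_u/R_{u-1}.$$

This event implies $F_u$, because

$$N\|\nu_u-\mu_u\|\le\|\Xi-z\|+2Sm\le R_u.$$

At time $0$, Lemma A.2 with $z=0$ gives $g_0=c(1\wedge R_0/\sqrt N)^{S-1}$. The ratios $R_u/R_{u-1}$ telescope. By (8), $(R/R_0)(1\wedge R_0/\sqrt N)\ge1\wedge R/\sqrt N$. This proves (9).

Suppose finally that $N\eta^2$ exceeds a large constant. Then $\sqrt N\le\alpha^HR$, so $\sigma=R_u$ and $\|z\|\le R_u/16$. Hoeffding's inequality lets us take $g_u=1-Ce^{-cN\eta^2}$ for every $u$ instead, and (9) remains true. For bounded $N\eta^2$, the first assertion in (c) holds by enlarging $C$. □

Inside the tube, early fluctuations may be much larger than $\eta$. They could close a low-probability transition that the probes need. We avoid this by allowing a probe's route to begin at any time.

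A *route* to $(t,s)$ consists of a starting time $j\le t$, states $s_j,\dots,s_t=s$, and actions $a_j,\dots,a_{t-1}$. Its weight is

$$\mu_j(s_j)\prod_{u=j}^{t-1}f_u,\qquad f_u=P_u(s_{u+1}\mid s_u,a_u,\mu_u).$$

Let $w_t(s)$ be the largest such weight. Let $d_t^\beta$ be the time-$t$ state law of a policy $\beta$ against the frozen flow $\mu$. Summing over routes that start at time $0$ gives

$$d_t^\beta(s)\le(SA)^Hw_t(s). \tag{10}$$

**Lemma A.4 (Coverage).** *Let $\Lambda=2\max\{1,K\}$, and suppose $w=w_t(s)\ge\Lambda^2\eta$. For each action $a$ there is $y>0$ with the following property. Let $g$ be the probability that an episode of Algorithm 1 has $\|\nu_t-\mu_t\|\le\eta$ and at least $y$ agents playing $a$ at $(t,s)$. Then, with $p=p_H(\eta)$ and $N'=N\eta$,*

$$g\ge cp\,(1\wedge N\eta^2),\qquad g\ge1-Ce^{-cN\eta^2},\qquad gy\ge cp\,N'w. \tag{11}$$

*Proof.* Take a route of weight $w$. For $j<k\le t$, its prefix ending at time $k$ has weight at least $\mu_k(s_k)$. Otherwise, starting at time $k$ would give a heavier route.

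By (7), every factor $x$ of this prefix satisfies $Nx\ge v_k$. Every factor of the route also satisfies $Nx\ge Nw\ge\Lambda^2R$. Taking the geometric mean gives $Nx\ge\Lambda\sqrt{v_k}$ for the factors of the prefix. With (8), this yields

$$N\mu_j(s_j)\ge\Lambda R_j,\qquad Nf_u\ge\Lambda R_u\quad(j\le u<t).$$

Consequently, on $F_j$ there are at least $R_j\ge m$ agents at $s_j$. On $F_u$,

$$P_u(s_{u+1}\mid s_u,a_u,\nu_u)\ge f_u-KR_u/N\ge f_u/2.$$

Let $X_u$ be the number of probes at $(u,s_u)$. Then $X_j=m$ on $F_j$. Also, $X_{u+1}$ is at least the number of these $X_u\le m$ probes that move to $s_{u+1}$.

Given $\mathcal H_u$, the probes move independently of the followers. So Lemma A.3(b) gives, for every nonnegative nondecreasing $\phi$,

$$\mathbb E[\mathbf 1_{F_{u+1}}\phi(X_{u+1})\mid\mathcal H_u]\ge g_{u+1}\mathbf 1_{F_u}\psi(X_u),\qquad\psi(x)=\mathbb E\,\phi\big(\mathrm{Bin}(x,f_u/(2A))\big).$$

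The function $\psi$ is again nonnegative and nondecreasing. Start from $\phi(x)=\mathbb P(\mathrm{Bin}(x,1/A)\ge y)$ and iterate back to time $j$. Before time $j$, use Lemma A.3 alone. With $q=w/(2A)^{H+1}$, we obtain

$$g\ge\Big(\prod_{u=0}^tg_u\Big)\,\mathbb P(\mathrm{Bin}(m,q)\ge y).$$

Choose $y=\max\{1,mq/2\}$. The last probability is at least $(1\wedge mq)/8$ by the Paley–Zygmund inequality, and at least $1-e^{-mq/8}$ by Chernoff's bound. We have $mq\ge cN\eta w\ge cN\eta^2$ and $y(1\wedge mq)\ge mq/2$. Lemma A.3(c) and $p_t\ge p_H$ now give (11). □

### A.6 From coverage to estimates

**Lemma A.5 (Local averaging).** *Let $0<p\le1$, $0<N'\le N$ and $\ell\ge1$. Suppose weights $w_t(s)\in[0,1]$ satisfy $d_t^\beta(s)\le C_1w_t(s)$ for all Markov policies $\beta$. Suppose the episodes are i.i.d. and (11) holds, for some $y$, at each $(t,s,a)$ with $w_t(s)\ge C_1\eta$.*

*If $n\ge C\ell/(pN'\eta^2)$, then steps 2–4 of Algorithm 1 estimate $\mu$ and $G^\circ_M$ within $C\eta$, with probability at least $1-Ce^{-\ell}$. The constants, including the $b_t$, also depend on $C_1$ and on the constants in (11).*

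*Proof.* **Sample counts.** Fix a triple with $w=w_t(s)\ge C_1\eta$. Call an episode good if the event defining $g$ occurs. We claim that

$$\mathbb P(\text{fewer than }ng/2\text{ good episodes})\le e^{-cnpN\eta^2}\le e^{-\ell}.$$

For bounded $N\eta^2$, use Chernoff's bound $e^{-ng/8}$ and the first part of (11). For large $N\eta^2$, at least half the episodes must be bad. This has probability at most $2^n(1-g)^{n/2}$, and the second part of (11) applies.

By the third part of (11), the good episodes then supply at least $ngy/2\ge T_0:=\ell w^2/\eta^2$ observations of the triple.

**Concentration.** Fix $z\in\mathcal N$ within $(b_t+1)\eta$ of $\mu_t$. A volume bound shows that there are at most $(2b_t+3)^S$ such points. Whether an observation is selected for the centre $z$ is determined before its reward and next state are drawn.

For the reward and for each next-state indicator, let $\Sigma_T$ be the centred sum of the first $T$ selected observations. By Hoeffding's lemma, $\exp(\pm4x\Sigma_T-2x^2T)$ is a supermartingale as the observations are revealed. Apply Ville's inequality with $x=\eta/w$. Except with probability $2e^{-2\ell}$, it gives $|\Sigma_T|/T\le\eta/w$ for all $T\ge T_0$.

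Take a union bound over triples, centres and coordinates. Since $nN\ge\ell/\eta^2$, we may also assume $\|\hat\mu_0-\mu_0\|\le S\eta$. The total failure probability is at most $Ce^{-\ell}$.

**Induction.** Let $\hat d_t^\beta$ be the state law of $\beta$ in the estimated MDP. We show that $\|\hat d_t^\beta-d_t^\beta\|\le b_t\eta$ for every Markov $\beta$, starting with $b_0=S$.

Assume this at time $t$. Taking $\beta=\pi$ gives $\|z_t-\mu_t\|\le(b_t+1)\eta$. The selection window therefore contains the ball of radius $\eta$ about $\mu_t$, and lies inside the ball of radius $(2b_t+3)\eta$. So all good episodes are selected, and each Lipschitz bias is at most $K(2b_t+3)\eta$. For every $s$ and $a$,

$$w_t(s)\Big(\|\hat P_t(\cdot\mid s,a)-P_t(\cdot\mid s,a,\mu_t)\|+|\hat r_t(s,a)-r_t(s,a,\mu_t)|\Big)\le b_t'\eta, \tag{12}$$

where $b_t'=S+1+2K(2b_t+3)+3C_1$. The kernel term is omitted at $t=H$. The term $3C_1$ covers states with $w_t(s)<C_1\eta$, where the bracket is at most $3$.

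Markov kernels do not expand $\ell_1$ distances. Hence

$$\|\hat d_{t+1}^\beta-d_{t+1}^\beta\|\le b_t\eta+\sum_sd_t^\beta(s)\max_a\|\hat P_t(\cdot\mid s,a)-P_t(\cdot\mid s,a,\mu_t)\|\le b_{t+1}\eta,$$

with $b_{t+1}=b_t+SC_1b_t'$. This completes the induction.

Together with the reward part of (12), it shows that every Markov policy's value is estimated within $C\eta$. Optimal values in a finite MDP are attained by Markov policies, so $|\hat G-G^\circ_M|\le C\eta$. □

### A.7 Upper bounds

*Proof of Theorem 4.4.* By (10) and Lemma A.4, Lemma A.5 applies with $p=p_H(\eta)$ and $N'=N\eta$. Take $\ell=\log(C/\delta)$. □

*Proof of Theorem 4.1.* The lower bound follows from Theorem 4.3 and Appendix A.1. It also applies to $G^\circ_M$, since $L=\mu$ in both hard models.

For the upper bound, replacing $\mu$ by $L$ changes each mean reward by at most $KC_M$. It changes each time-$t$ state law by at most $tKC_M$. Therefore

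$$|G_M-G^\circ_M|\le K_1C_M,\qquad K_1=2K(H+1)^2.$$

Let $\zeta=\gamma/(10(1+K_1))$, and choose $c_0$ so that $\epsilon_2\le\zeta$. Run Algorithm 1 with $\eta=c\gamma$ small enough that both errors in Theorem 4.4 are at most $\zeta$. Since $p_H(\eta)\asymp p_H(\gamma)$, the episode count has the order (1).

Put $\hat C=\max_t\|L_t-\hat\mu_t\|$. Certify if

$$\hat C\le\epsilon_2+\zeta\quad\text{and}\quad\hat G\le\epsilon_1+\gamma/2,$$

and refute otherwise.

Suppose the estimates are accurate. If $\rho_M\le0$, then $\hat C\le\epsilon_2+\zeta$ and $\hat G\le\epsilon_1+K_1\zeta+\zeta$, so the audit certifies. Conversely, certification implies

$$C_M\le\epsilon_2+2\zeta\le3\zeta,\qquad G_M\le\epsilon_1+\gamma/2+\zeta+3K_1\zeta,$$

and hence $\rho_M<\gamma$.

For the contract with $G^\circ_M$, the same rule works without the terms in $K_1$. No restriction on $\epsilon_2$ is then needed. □

*Upper bound in Proposition 5.1.* Use no probes, and regard $Q_t$ as the kernel of a one-action model. Take $w_t(s)=\mu_t(s)$. If $w_t(s)\ge2\eta$, then on $F_t$ at least $y=Nw_t(s)/2$ agents are at $s$.

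Lemma A.3 thus gives (11) for $t<H$, with $p=p_{H-1}(\eta)$ and $N'=N$. The flow estimate in Lemma A.5 uses only these times. Take $\eta=c\gamma$ and compare $\hat C$ with $\epsilon_2+\gamma/2$. □

*Upper bound in Proposition 5.2.* Use a separate batch of episodes for each time $t$. In batch $t$, everyone follows $\pi$ before time $t$. At time $t$, the agents in each state are divided as evenly as possible among the actions.

Positivity gives $v_u\ge N\xi/2$, so $R_u\ge c\sqrt N$ for all $u<t$. The first inequality in (9) then gives $\mathbb P(F_t)\ge cp_0(\eta)$.

Take $w_t(s)=\mu_t(s)$, so that $d_t^\beta(s)\le w_t(s)/\xi$. If $w_t(s)\ge2\eta$, then on $F_t$ every action is played at $s$ by at least $y=Nw_t(s)/(4A)$ agents. Thus (11) holds with $p=p_0(\eta)$ and $N'=N$.

The proof of Lemma A.5 is unchanged when the time-$t$ estimates use batch $t$. Finish with the decision rule from the proof of Theorem 4.1. □
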